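# Rate Adaptation Makes Optimal Scheduling over Identical Markov Channels PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves one of $N$ users per slot over independent two-state Markov channels, and learns only the state of the channel it uses. For identical, positively correlated ON/OFF channels with a common rate, the greedy scheduler is known to be optimal. We show that this tractability is lost when users can adapt to non-zero, user-dependent rates in the low state. Our results concern discounted throughput with an ideal channel estimator, with the discount factor and the accuracy given in binary.

For every fixed rational channel memory in $(0,1)$, finding the optimal user from a given belief vector is PSPACE-hard, even if all users have the same transition matrix and peak rate and the low rate takes only four values. If both rates may depend on the user and the memory is part of the input, computing the optimal throughput is PSPACE-hard even for independent, identically distributed channels in steady state. Adding a single user with a different transition matrix to the first setting makes the problem EXPTIME-complete, which rules out a polynomial-time optimal scheduler unconditionally.

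## I. Introduction

A scheduler that hears only from the users it serves must predict the other channels from old feedback. Each decision therefore fixes both the current rate and the information available later. One case of this problem has an exact and simple solution. If the channels are identical, positively correlated ON/OFF Markov chains with a common rate, it is optimal to serve the user most likely to be ON [2], [3].

Ouyang, Murugesan, Eryilmaz and Shroff [1] replaced the OFF state by a low state in which user $i$ still supports a rate $\delta_i$, reached through channel estimation and rate adaptation. They proposed Whittle's index policy [4] for this model and contrasted its cost with the PSPACE-hardness of restless bandits [6]. That hardness theorem uses arms with many states and action-dependent transitions, so it does not apply to their channels. It also leaves open a sharper question: does the solved case of identical channels remain tractable when the rates $\delta_i$ are introduced?

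We answer this question for the discounted criterion of [1], with an ideal estimator and with the discount factor and accuracy as part of the input. Our contributions are the following.

- In Sections III and IV we show that the low rate alone can make a user prefer service at prescribed intervals, and that users with three such preferences can execute any Boolean program.
- In Section V we prove that optimal scheduling from given beliefs is PSPACE-hard for identical channels with a common peak rate and four low rates. With one low rate, greedy scheduling is optimal. If the channel memory is part of the input, we also exclude a fully polynomial approximation scheme unless P = NP. If peak rates may differ as well, PSPACE-hardness holds with all channels started in steady state.
- In Section VI we prove that one additional user with a different transition matrix makes the problem with given beliefs EXPTIME-complete.

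Earlier work on these channels is mainly algorithmic. Liu and Zhao [5] proved indexability of the ON/OFF model, and Guha, Munagala and Shi [7] gave a $(2+\epsilon)$-approximation for its average reward. Both found that a subsidized user is served again after a good observation and rests for a fixed time after a bad one. We use this structure in reverse, choosing rates to obtain given resting times.

The closest hardness results concern periodic scheduling. Bar-Noy et al. [8] proved NP-hardness by forcing exact periods through the tightness of a relaxation, an idea we borrow. Kleinberg and Mishra [9] proved NP-hardness of pinwheel scheduling and of recharging bandits with concave rewards. Fotakis et al. [10] proved that pinwheel scheduling is PSPACE-complete, and their schedules with prescribed breaks resemble our closed slots. Encoding a computation by periodically repeated clauses goes back to Orlin [11]. These reductions choose deadlines, clauses or reward curves freely. Here all users recover along the same exponential curve, and no timing constraint is mandatory. We know of no earlier hardness result for this model with identical channels.

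## II. System Model and Problem Statement

### A. Channel Model

The channels of the $N$ users are independent Markov chains with a high and a low state. Channel $i$ is high with probability $p_i$ after a high slot and with probability $r_i$ after a low slot, where $0<r_i<p_i<1$. It supports rate $h_i$ when high and rate $\delta_i\in[0,h_i]$ when low.

The channels are *identical* if $(p_i,r_i)=(p,r)$ for all $i$. The *memory* is then $\lambda=p-r$, and the steady-state probability of the high state is $\pi^\circ=r/(1-\lambda)$. Any $\lambda,\pi^\circ\in(0,1)$ determine such a channel.

### B. Scheduling Model

One user is served per slot, and its state is then revealed. The belief $\pi_i$ is the conditional probability that channel $i$ is high. It becomes $p_i$ or $r_i$ after an observation, and $Q_i(\pi_i)=r_i+(p_i-r_i)\pi_i$ otherwise. On identical channels, the belief $a$ slots after a low observation is
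$$b_a=Q^a(0)=\pi^\circ(1-\lambda^a).$$

The model of [1] allows any estimator and rate adapter. We use the ideal pair, which attains the upper bound in [1, Lemma 1]. Serving user $i$ then yields
$$R_i(\pi_i)=\delta_i+(h_i-\delta_i)\pi_i .$$

### C. Formal Problem Statement

Let $\beta\in(0,1)$ be the discount factor and $H=1/(1-\beta)$. Let $V^\Psi$ be the expected discounted reward of policy $\Psi$ from the initial beliefs, and $V$ its maximum. Let $V^{(j)}$ be the maximum over policies that serve user $j$ in slot $0$. Deterministic policies attain both maxima.

An instance lists the channel parameters, rates, initial beliefs, $\beta$ and an accuracy $\epsilon>0$ as binary rationals. We study two problems.

- **VALUE:** compute $V$ within $\epsilon$.
- **DECISION:** decide whether it is optimal to serve user 1 first, given that $|V^{(1)}-\max_{j\ne1}V^{(j)}|\ge\epsilon$.

By the Bellman equation, DECISION reduces to $2N$ calls of VALUE on the same users.

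**Remark:** For identical channels with $p\ge r$ and $R_i(\pi)=\pi$, serving a user of largest belief is optimal for every $\beta$ and all initial beliefs [3]. A common increasing affine change of the rewards preserves optimal policies. Hence greedy scheduling remains optimal when all users share one pair $(\delta,h)$.

## III. Users That Keep Time: Structural Properties

### A. A Regret Decomposition

Fix $\beta$, $\lambda$ and $\pi^\circ\le1/2$, and write $x^\pm=\max\{\pm x,0\}$. For $\mu\in[0,1)$ and $\kappa\ge0$ put
$$g(\pi)=\kappa\,(\pi/\pi^\circ-1+\mu),\qquad\text{so that}\qquad g(b_a)=\kappa(\mu-\lambda^a).$$
A *$(\mu,\kappa)$-user* is a user with rates
$$\delta=\tfrac12-\kappa\sum_{a\ge0}\beta^a(\lambda^a-\mu)^+,\qquad h=\tfrac12+g(1). \tag{1}$$
Define its potential, its idle regret and its service regret by
$$U(\pi)=\sum_{k\ge0}\beta^k g(Q^k\pi)^+,\qquad \Delta^0(\pi)=g(\pi)^+,\qquad \Delta^1(\pi)=\sum_{k\ge0}\beta^k g(Q^k\pi)^- .$$

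**Lemma 1.** For all $\pi\in[0,1]$,
$$U(\pi)-\Delta^0(\pi)=\beta U(Q\pi),$$
$$U(\pi)-\Delta^1(\pi)=R(\pi)-\tfrac12+\beta\big[\pi U(p)+(1-\pi)U(r)\big].$$

**Proof:** The first identity follows from the definition of $U$. The left side of the second equals $\sum_k\beta^kg(Q^k\pi)$. Both sides are therefore affine in $\pi$, and it suffices to check the endpoints.

At $\pi=0$ we have $g(0)\le0$, so $U(0)=\beta U(r)$. Also $\Delta^1(0)=\frac12-\delta$ by (1).

The orbit of $\pi=1$ stays above $\pi^\circ$, where $g\ge0$. Thus $\Delta^1(1)=0$ and $U(1)=g(1)+\beta U(p)=h-\frac12+\beta U(p)$. ∎

Suppose all users are of this form. Let $D_t\ge0$ be the service regret of the user served in slot $t$ plus the idle regrets of the others. Summing Lemma 1 over users and telescoping over time gives, for every policy,
$$V^\Psi=V_0-E\sum_{t\ge0}\beta^tD_t,\qquad V_0=\frac H2+\sum_iU_i(\pi_i[0]). \tag{2}$$

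**Remark:** $V_0$ is Whittle's Lagrangian bound at subsidy $1/2$. Our rewards are affine, so the users are indexable by [5]. The hardness below does not come from a failure of indexability.

### B. Calendars

A *calendar of size $F$* is a set of *timers*. Each timer has a gap set, $\{L\}$ or $\{L,L+1\}$, contained in $[2,F]$. It also has an initial age between $1$ and its largest gap. The initial ages are distinct, so there are at most $F$ timers.

A *schedule* serves one timer in each slot or leaves the slot *free*. A timer has age $1$ in the slot after its service, and otherwise its age grows by one. A move is *illegal* if it serves a timer younger than its smallest gap, or fails to serve a timer whose age equals its largest gap. A schedule with no illegal move is *legal*.

We represent a timer of age $a$ by a $(\mu,\kappa)$-user with belief $b_a$, where
$$\mu=\lambda^L\ \text{ for gap set }\{L,L+1\},\qquad \mu=\tfrac12(\lambda^{L-1}+\lambda^L)\ \text{ for gap set }\{L\}. \tag{3}$$
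Suppose all its observations have been low. Since $g(b_a)=\kappa(\mu-\lambda^a)$ increases with $a$, a legal move gives this user zero regret. Since $\Delta^1\ge g^-$, a move that is illegal for this timer gives it regret at least
$$\kappa\gamma,\qquad\text{where }\gamma=\tfrac12(1-\lambda)\lambda^F. \tag{4}$$

Given $\lambda$ and $H$, define the *downlink of a calendar* as follows. Put
$$\zeta=\frac{\gamma}{10^4FH^2},\qquad \pi^\circ=\zeta^2,\qquad \eta=\zeta^3 .$$
Take one user per timer as above. Add $K$ *fillers* with $\mu=0$ and initial belief $\pi^\circ$, where $K$ is least with $\lambda^K\le(1-\lambda)\zeta^2$. Serving a filler counts as leaving the slot free. For every user set
$$\kappa=\frac{\pi^\circ}{2\,(1-\pi^\circ(1-\mu))}\in[\pi^\circ/2,\ \pi^\circ].$$
Then $h=1$ and $0<\delta<1/2$, and $\delta$ depends only on $\mu$. All channels are identical.

For fixed rational $\lambda$, this downlink and $V_0$ can be computed exactly in time polynomial in $F$ and $\log H$. Indeed, every series involved consists of at most $F$ initial terms and geometric tails.

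**Lemma 2.** In the downlink of a calendar:

(a) Any infinite legal schedule, possibly generated online, can be turned into a policy with the same first move and expected discounted regret at most $\eta/5000$.

(b) If all timer observations so far are low, the first illegal move has $D_t\ge5000H\eta$.

**Proof:** Part (b) follows from (4), because $\pi^\circ\gamma/2=5000FH^2\eta$.

For (a), follow the schedule and use the fillers in rotation in its free slots. If a user is ever seen high, serve it until it is seen low, and then serve one fixed filler forever.

Before the first high observation, only a served filler has regret. Its belief is $\pi^\circ$ or $b_a$ with $a\ge K$, so this regret is at most $\pi^\circ\lambda^K/(1-\lambda)\le\pi^\circ\zeta^2$.

The first high observation falls in any given slot with probability at most $\pi^\circ$. Afterwards every idle user has belief at most $\pi^\circ$, so
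$$D_t\le\pi^\circ F+\pi^\circ/(1-\lambda)\le\pi^\circ F/\gamma .$$
The expected discounted regret is thus at most $H\pi^\circ\zeta^2+(\pi^\circ H)(\pi^\circ F/\gamma)H\le2\eta/10^4$. ∎

## IV. Calendars That Execute Programs

A *program* is a list of instructions on Boolean registers $1,\dots,n$, all initially $0$. The list is repeated forever, and one pass is a *round*. There are four kinds of instruction.

- CHOOSE$(v)$ writes an arbitrary bit into register $v$.
- TOSS$(v)$ does the same, with a different pattern of free slots.
- TEST$(C)$ requires a clause $C$ of one to three literals to be true.
- PAY$(X)$, for a set $X$ of registers, changes no register.

The first instruction is always CHOOSE$(1)$ and the last is PAY$(\emptyset)$. Apart from this convention, TOSS and PAY are needed only in Section VI.

**Lemma 3.** From a program one can construct in polynomial time a calendar of polynomial size $F$ with only three different gap sets. Each instruction occupies a block of $\ell$ consecutive slots, where $\ell\ge100A$ and $A=6n+6$. Each round occupies $F$ slots, and slot $0$ lies in the first block. Moreover:

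(a) A schedule that is legal to the end of a block determines an execution up to that instruction in which all tests hold. Every continuation of this execution whose tests hold is realized online by a legal continuation of the schedule.

(b) The only legal moves in slot $0$ are to serve timer 1, which writes $0$ into register 1, and to leave the slot free, which writes $1$.

(c) Suppose all clauses have at most two literals. Then an infinite legal schedule never has three consecutive free slots, and its adjacent free pairs are exactly the following.

- A TOSS block contains four slots $t,\dots,t+3$. One of them is used: $t+1$ if the bit written is $0$, and $t+2$ if it is $1$. The other three are free. The choice is made in slot $t+1$.
- A PAY$(X)$ block contains a window $[t,t+A)$, at a fixed offset, with one free pair for each register of $X$ that holds $1$.

**Proof:** Timers of gap $F$ occupy most slots. Each register is a timer confined to one of two tracks through the remaining slots. One further timer meets these tracks once per block, and it finds a vacant slot exactly when the tested clause is true. The details are in Appendix A. ∎

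Any Boolean circuit that updates a state can be written as a list of assignments $z\leftarrow\mathrm{NOR}(x,y)$ with $z\notin\{x,y\}$. To do so, compute the new state in fresh registers and copy it back by double negation. Each assignment is enforced by the instructions
$$\text{CHOOSE}(z),\quad \text{TEST}(\bar z\vee\bar x),\quad \text{TEST}(\bar z\vee\bar y),\quad \text{TEST}(z\vee x\vee y). \tag{5}$$

## V. Hardness for Identical Channels

### A. A Common Peak Rate and Four Low Rates

**Theorem 1.** Fix any rational $\lambda\in(0,1)$. DECISION, and hence VALUE, is PSPACE-hard for identical channels of memory $\lambda$, even when every $h_i=1$ and the $\delta_i$ take at most four values.

**Proof:** Consider a deterministic polynomial-space machine and an input $w$. Build a polynomial-size circuit that updates a state, initially all zero, using one input bit $u$ per update. It stores the first value of $u$ and simulates the machine. When the machine halts, the circuit sets an error bit unless the stored value is the correct answer, with $0$ meaning acceptance. This takes at most $T=2^{\mathrm{poly}(|w|)}$ updates.

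A round of the program chooses $u$ (register 1), updates the state using (5), and tests that the error bit is $0$. By Lemma 3, the first move that writes the correct answer extends to an infinite legal schedule. After any other first move, every schedule has an illegal move before slot $TF$.

Take the downlink of this calendar with $H=10TF$, so that $\beta^{TF}\ge0.9$. The three gap sets and the fillers give four low rates. By Lemma 2(a), the correct first move achieves at least $V_0-\eta/5000$.

Now fix a deterministic policy with another first move, and consider the schedule it produces when all observations are low. This schedule has an illegal move before slot $TF$. The actual run follows it up to that move with probability at least $1-\pi^\circ TF\ge1/2$. By (2) and Lemma 2(b), the policy earns at most $V_0-2\eta$.

Thus user 1 is the optimal first choice exactly when the machine accepts, and the promise holds with $\epsilon=\eta$. ∎

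The accuracy in Theorem 1 is exponentially small. At inverse polynomial accuracy the construction gives the following.

**Corollary 1.** If $\lambda$ is part of the input, the instances of Theorem 1 admit no fully polynomial-time approximation scheme for $V$ unless P = NP.

**Proof:** Given a 3-CNF formula, let a round choose all variables and test all clauses. Take $\lambda=1-1/F$ and $H=10F$. Then $\gamma\ge1/(8F)$, so $K$ and $1/\eta$ are polynomial. As above, $V\ge V_0-\eta/5000$ if the formula is satisfiable, and $V\le V_0-2\eta$ otherwise. Since $V\le H$, relative accuracy $\eta/(2H)$ separates the cases. ∎

### B. Channels in Steady State

In Theorem 1 the initial beliefs carry the program. When peak rates may also differ, the rates can carry all of it, and the scheduler needs no initial information.

**Theorem 2.** VALUE is PSPACE-hard for identical channels with all initial beliefs equal to $\pi^\circ$, when $(p,r)$ and the rate pairs $(\delta_i,h_i)$ are part of the input.

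**Proof:** Modify the circuit of Theorem 1 to ignore $u$ and to set the error bit exactly when the machine rejects. If the machine accepts, the calendar has an infinite legal schedule. Otherwise every schedule has an illegal move before slot $TF$. Put
$$H=10TF,\qquad \lambda=1-\frac1{2H^2},\qquad \pi^\circ=\frac{\gamma}{100F^2H^2},$$
with $\gamma$ as in (4). Then $\lambda^a\ge1/2$ for $a\le H^2$, and $\gamma\ge1/(8H^2)$. Note also that $H>10^4$.

*Users.* We add $F$ warm-up slots in which the scheduler sets the timers itself. For $0\le t<F$, let $i_t$ be the timer of initial age $F-t$, with $\mu$ given by (3). If no timer has this age, let $i_t$ be a new user with $\mu=1/2$, called a *starter*. Choose the parameter $\kappa$ of $i_t$ so that
$$\kappa\mu=(F-t)\pi^\circ .$$
Then $\pi^\circ\le\kappa\le2F\pi^\circ$, and the rates (1) are positive. Add one user with $\kappa=0$, which never has regret, to fill free slots. All beliefs start at $\pi^\circ$, so $V_0=H/2+H\pi^\circ F(F+1)/2$.

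Until its first service, $i_t$ has idle regret $(F-t)\pi^\circ$. At most $t+1$ users are served in slots $0,\dots,t$. On every sample path, therefore,
$$D_t\ge m_t:=\sum_{t<s<F}(F-s)\pi^\circ\qquad(t<F).$$
If the order $i_0,i_1,\dots$ is first violated in slot $t<F$, then $D_t\ge m_t+\pi^\circ$. If it is respected, the timers have their prescribed ages in slot $F$. Put $\theta=V_0-\sum_{t<F}\beta^tm_t$.

*Rejection.* Fix a deterministic policy and its run with all observations low. This run either violates the warm-up order or makes an illegal move before slot $2TF$. In that slot it has additional regret at least $\pi^\circ\gamma$. The actual run reaches the same move with probability at least $0.9$, and $\beta^{2TF}\ge0.8$. Hence $V\le\theta-0.7\pi^\circ\gamma$.

*Acceptance.* Follow the warm-up order and then a legal schedule. If some $i_t$ is seen high, serve it until it is seen low, and then serve the user with $\kappa=0$ forever. In every slot, $D_t\le2F^2\pi^\circ$.

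Before such a high observation, $D_t=m_t$ for $t<F$. Also $D_t=0$ for $F\le t\le H^2$, because a starter has no idle regret at ages up to $H^2$. Since $\beta^{H^2}\le e^{-H}$,
$$V\ge\theta-(\pi^\circ H+e^{-H})\,2F^2\pi^\circ H\ge\theta-0.03\pi^\circ\gamma .$$

*Encoding.* All numbers have polynomial length except the low rates of the starters. For these, replace the sum in (1) by
$$\sum_{a\ge0}\beta^a(\lambda^a-\tfrac12)=\frac1{1-\beta\lambda}-\frac H2 .$$
The sum changes by at most $He^{-H}/2$, so $V$ changes by at most $F\pi^\circ H^2e^{-H}\le0.01\pi^\circ\gamma$. Accuracy $\epsilon=\pi^\circ\gamma/4$ still separates the two cases. ∎

## VI. One Additional Channel

So far the randomness of the channels has only been a source of error. One user with a nearly memoryless channel turns it into a supply of fair coins. Scheduling then becomes a game against nature in the sense of [14].

### A. The Toss Game

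In the *toss game* on a calendar, a player builds a schedule slot by slot. In every free slot a fair coin is tossed and shown. Let $Y_t=1$ if slots $t-1$ and $t$ are free and the toss in slot $t-1$ was heads, and let $Y_t=0$ otherwise. If $\tau\le\infty$ is the first illegal slot, the payoff is
$$I=\sum_{t<\tau}\beta^tY_t-2H\beta^\tau .$$

Add to the downlink of the calendar a *coin user* with
$$\delta=0,\qquad h=1,\qquad p=\tfrac12(1+\eta),\qquad r=\tfrac12(1-\eta),$$
and initial belief $1/2$. Serving it counts as leaving the slot free. The constant $V_0$ is unchanged.

**Lemma 4.** (a) For every policy $\Psi$ there is a strategy with the same first move such that $V^\Psi\le V_0+\frac\eta2(EI+0.01)$.

(b) Suppose no infinite legal schedule has three consecutive free slots. For every strategy that is always legal, there is a policy $\Psi$ with the same first move such that $V^\Psi\ge V_0+\frac\eta2(EI-0.01)$.

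**Proof:** Serving the coin user right after a high observation earns $\eta/2$ above the subsidy, while older observations matter only at order $\eta^2$. Appendix B gives the estimates. ∎

### B. EXPTIME-Completeness

We use a theorem of Goldwasser, Kalai and Rothblum [12]: *every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.*

By padding, every language in EXPTIME has a public-coin verifier that runs in exponential time and polynomial space. After a constant number of sequential repetitions, the best prover is accepted with probability at least $0.9$ on members and at most $0.1$ on non-members.

**Theorem 3.** VALUE and DECISION can be solved in exponential time. For every fixed rational $\lambda\in(0,1)$, DECISION is EXPTIME-hard even when every $h_i=1$ and all users but one have identical channels of memory $\lambda$ and at most four low rates. In particular, neither problem has a polynomial-time algorithm.

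**Proof:** *Upper bound.* Truncating after $T'=\lceil H\ln(2+4H\max_ih_i/\epsilon)\rceil$ slots changes each value by at most $\epsilon/4$. In a given slot, the beliefs are determined by the time and outcome of each user's last observation. There are at most $(2T'+1)^N$ possibilities. Backward induction in exact arithmetic therefore takes exponential time.

*The circuit.* Fix a language in EXPTIME and an input $w$. Build a polynomial-size circuit that updates a state, initially all zero, from a chosen bit $u$ and a subsequent fair bit $s$.

If the first $u$ is $0$, the circuit simulates the verifier one step per update, with $u$ supplying the prover's messages and $s$ the public coins. If the first $u$ is $1$, it accepts exactly when the first $s$ is $1$. Acceptance sets a state bit $f$ and occurs, if at all, within $T=2^{\mathrm{poly}(|w|)}$ updates.

Let $\alpha_u$ be the largest acceptance probability given the first bit $u$. Then $\alpha_1=1/2$, while $\alpha_0\ge0.9$ for members and $\alpha_0\le0.1$ for non-members.

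*The program.* Lemma 3(c) allows only two-literal clauses. We therefore replace (5) by the standard encoding of a clause as an independent set [13]. For $z\leftarrow\mathrm{NOR}(x,y)$, choose $z$ and two auxiliary registers $x',y'$, test
$$\bar z\vee\bar x,\qquad \bar z\vee\bar y,\qquad \bar x'\vee x,\qquad \bar y'\vee y,\qquad \bar x'\vee\bar y',$$
and execute PAY$(\{z,x',y'\})$. At most one of these three registers can hold $1$. Exactly one is always achievable, and in that case $z=\mathrm{NOR}(x,y)$.

With two more registers $e$ and $f'$, a round consists of:

1. CHOOSE$(u)$, TOSS$(s)$, and the state update;
2. the assignment $f'\leftarrow f\wedge\bar e$;
3. PAY$(\{f'\})$;
4. the assignment $e\leftarrow e\vee f'$, and PAY$(\emptyset)$.

All assignments use the gates just described. Take the downlink of this calendar with $H=10TF$, and add the coin user.

*Legal strategies suffice.* Call a partial schedule *safe* if it extends to an infinite legal one. The tests of a round can be passed from any register contents, so a schedule that is legal to the end of a round is safe.

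If a schedule first becomes unsafe in slot $t$, it thus has an illegal move by slot $t+F$. Its payoff from slot $t$ on is at most $\beta^tH-2H\beta^{t+F}\le0$, so a safe continuation is at least as good. Both legal first moves are safe, and an illegal first move has payoff $-2H$. We may therefore restrict attention to strategies that are always legal.

*Accounting.* By Lemma 3(c), the payoff has three sources.

- **Tosses.** At a TOSS with slots $t,\dots,t+3$, the player sees the toss in slot $t$ before writing. Writing $1$ earns $\beta^{t+1}$ after heads and nothing after tails. Writing $0$ earns $\beta^{t+3}/2$ in expectation. Copying the toss, with heads as $1$, earns the benchmark $\beta^{t+1}/2+\beta^{t+3}/4$. The other choice is a *fault* at time $t+3$, and loses at least $\beta^{t+3}/2$.
- **Gates.** At the PAY of a gate, with window $[t,t+A)$, the benchmark is $\beta^t/2$. If one of its registers holds $1$, the expected reward lies in $[\beta^{t+A}/2,\ \beta^t/2]$. Otherwise the reward is zero, and we record a fault at time $t$.
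- **Payments.** Executing step 3 with $f'=1$ is a *payment*. It earns $\beta^t/2$ in expectation, where its time $t$ is the second slot of the free pair.

Let $B\ge0$ be the sum of all benchmarks, which does not depend on the strategy. Then
$$EI\le B+\tfrac12E\Big[\sum_{\text{payments}}\beta^t-\sum_{\text{faults}}\beta^t\Big]. \tag{6}$$

Between two consecutive payments there is a fault. Otherwise step 4 would set and keep $e=1$, and step 2 would give $f'=0$. Each payment after the first is thus cancelled in (6) by a distinct earlier fault. So is the first, if any fault precedes it.

Until the first fault, the registers follow the circuit, and each $s$ is a fresh fair bit. A payment with no earlier fault therefore has probability at most $\alpha_u$. For first bit $u$, this gives
$$EI\le B+\alpha_u/2 .$$

Conversely, play the circuit optimally and without faults. The gates fall short of their benchmarks by a total of at most
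$$\frac{A(1-\beta)}{2(1-\beta^\ell)}\le\frac A\ell\le0.01,$$
where we used $\ell(1-\beta)\le1$. Any payment occurs before slot $TF$, so
$$EI\ge B-0.01+0.45\,\alpha_u .$$

*Conclusion.* For a member, $u=0$ achieves $B+0.395$, while $u=1$ gives at most $B+0.25$. For a non-member, $u=1$ achieves $B+0.215$, while $u=0$ gives at most $B+0.05$. By Lemmas 3(b) and 4, user 1 is the optimal first choice exactly for members, and the promise holds with $\epsilon=\eta/20$. The last assertion follows because P $\ne$ EXPTIME by the time hierarchy theorem. ∎

## VII. Conclusion

Identical channel statistics do not by themselves make downlink scheduling tractable. With an ideal estimator and a common peak rate, one low rate admits an optimal greedy policy, while four low rates make the discounted problem PSPACE-hard. One further user with a different channel makes it EXPTIME-complete. This justifies the search in [1] for an approximate policy within its own model.

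These are worst-case results. The hard instances have channels that are rarely high and discount factors close to one, and they do not exclude approximation to any fixed relative accuracy. We have not settled whether the identical-channel problem is itself EXPTIME-complete. Our proofs also do not cover two or three low rates, or the long-run average criterion.

## Appendix A: Proof of Lemma 3

Put
$$c=A+1,\qquad d=100c,\qquad L_1=(2c-1)d,\qquad L_2=2cd,\qquad \ell=2cL_1+c .$$
Let $F$ be $\ell$ times the number of instructions. Each register is a timer with gap set $\{L_1,L_1+1\}$. One more timer, the *reader*, has gap set $\{L_2,L_2+1\}$.

Below we declare certain slots *open*, periodically with period $F$. Every other residue modulo $F$ is *closed* and gets its own timer with gap set $\{F\}$, due in exactly those slots. A legal schedule can therefore serve the registers and the reader only in open slots. A block with origin $o$ consists of the slots $[o+A,\,o+\ell+A)$, and the next block has origin $o+\ell$.

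**Registers.** For $0\le j\le2c$, *register station* $j$ consists of the slots
$$o+jL_1+\lfloor j/2\rfloor+y,\qquad 0\le y<A,$$
and $y$ is called the position. Station $2c$ is the *meeting station*. It coincides with station $0$ of the next block. A legal gap changes a register's position by $0$ or $+1$ on entering an odd station, and by $-1$ or $0$ on entering an even one.

For register $v$ we open the positions $6v+S$. Here $S=\{1,3\}$, except in stations 1 to 3 of a block whose instruction acts on $v$:

| Instruction | Station 1 | Station 2 | Station 3 | Station 4 |
|---|---|---|---|---|
| CHOOSE$(v)$ | $\{2,3\}$ | $\{2\}$ | $\{2,3\}$ | $\{1,3\}$ |
| TOSS$(v)$ | $\{2,3\}$ | $\{2\}$ | $\{1,2,3,4\}$ | $\{1,3\}$ |
| PAY$(X)$, $v\in X$ | $\{0,1,3\}$ | $\{1,3\}$ | $\{1,3\}$ | $\{1,3\}$ |

Position $6v+1$ represents the value $0$, and $6v+3$ represents $1$. In the default case and under PAY, the only open successor of each of these positions is the same position. The value is therefore preserved.

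Under CHOOSE and TOSS, the relative positions in stations $0,1,2$ are forced to be $1,2,2$ or $3,3,2$. In station 3 the register takes relative position $2$ or $3$. These lead to positions $1$ and $3$ in station 4, respectively. Thus either bit can be written.

**The reader.** Each block has a set $\mathcal Y$ of target positions in its meeting station. For TEST$(C)$, it contains $6v+3-2b$ for each literal "$v=b$" of $C$. Register $v$ leaves this position vacant exactly when the literal is true. For other instructions, $\mathcal Y=\{1\}$. We open position $1$, which no register can reach, in every meeting station. Let $\mathcal Y^-$ be the target set of the preceding block.

For $1\le j\le2A=2c-2$, *reader station* $j$ consists of the open slots $o+jL_2+z$ with
$$z\in\{\min(y+j,A):y\in\mathcal Y^-\}\quad\text{if }j\le A,$$
$$z\in\{\min(j,c+y):y\in\mathcal Y\}\quad\text{if }j\ge A .$$
Both sets equal $\{A\}$ at $j=A$. A legal gap increases $z$ by $0$ or $1$. Hence the reader can travel from any position in $\mathcal Y^-$ to $z=c+y$ in station $2A$, for any $y\in\mathcal Y$. These are the only open slots of that station.

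Since $(2c-1)L_2=\ell-c$, the reader's next service is at position $y$ or $y+1$ of the meeting station. All targets are odd, and all even positions there are closed. So the reader must take a position in $\mathcal Y$, and it can reach any of them.

**Separation.** The stations inside a block lie at most $3c$ slots after the points $o+j(2c-1)d$, for $1\le j\le2c-1$, and $o+2cjd$, for $1\le j\le2c-2$. These points are distinct because $2c-1$ and $2c$ are coprime. As $d=100c$, the stations are separated from each other and from the meeting stations by many closed slots. The only legal moves are therefore those listed above, and the reader competes with registers only in meeting stations.

It follows that a TEST block can be completed legally exactly when its clause is true. No register changes during that block, so the reader's route can be selected at its start. All other blocks can always be completed. This proves (a).

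**Initial ages.** Run the first block with all registers $0$ and the reader starting from position $1$. Call slot $0$ the slot of relative position $2$ for register 1 in station 3. Take the ages at that moment as the initial ages. They are distinct because the preceding services occupy distinct slots. This gives (b).

**Free pairs.** If all clauses have at most two literals, a reader station has at most two open slots, and the reader uses one. A meeting station has only odd open positions. In register stations, every position $6v+5$ is closed, and the register uses one slot of each set $\{2,3\}$.

Adjacent free slots can thus arise only from $\{1,2,3,4\}$ and $\{0,1,3\}$. In the first set the register uses $2$ or $3$. In the second, the pair $\{0,1\}$ is free exactly when the register holds $1$. This proves (c). ∎

## Appendix B: Proof of Lemma 4

Let $G_t$ be the coin user's belief minus $1/2$ if that user is served in slot $t$, and $0$ otherwise. Applying Lemma 1 to the other users gives
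$$V^\Psi=V_0+EZ,\qquad Z=\sum_{t\ge0}\beta^t(G_t-D_t).$$
The coin user's belief $a$ slots after an observation is $(1\pm\eta^a)/2$. Hence $|G_t|\le\eta/2$ always, and $|G_t|\le\eta^2/2$ unless it was also served in slot $t-1$.

Define *ideal observations* as follows. Timers and fillers always appear low, and the coin user appears high exactly when the game's toss is heads. While the real and ideal histories agree, their next observations can be coupled to differ with probability at most $\max\{\pi^\circ,\eta/2\}=\zeta^2$. The first slot $\rho$ with different observations then satisfies $E\beta^\rho\le\zeta^2H$. The moves agree through slot $\rho$.

(a) The strategy runs $\Psi$ on ideal observations. For $t\le\rho$ we have $G_t\le\frac\eta2(Y_t+\eta)$.

If $\tau\le\rho$ and $\tau$ is finite, Lemma 2(b) gives $D_\tau\ge3H\eta/2$. The slots from $\tau$ on then contribute at most $\frac\eta2(H-3H)\beta^\tau$ to $Z$.

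If $\rho<\tau$, the slots after $\rho$ contribute at most $\frac\eta2H\beta^\rho$ to $Z$, and at least $-2H\beta^\rho$ to $I$.

In all cases,
$$Z\le\tfrac\eta2\big(I+\eta H+3H\beta^\rho\big).$$
The claim follows because $\eta H+3\zeta^2H^2\le0.01$.

(b) Follow the strategy as in Lemma 2(a), with one change. In a free slot, serve the coin user and treat its state as the toss. If it was seen low in the preceding slot, serve the next filler instead and generate the toss privately. The expected discounted regret is still at most $\eta/5000$.

Free runs have length at most two, and the coin user is served in the first slot of each. Hence $G_t\ge\frac\eta2(Y_t-\eta)$ for $t\le\rho$. After $\rho$ we use $G_t\ge-\eta/2$ and $Y_t\le1$. Therefore
$$EZ\ge\tfrac\eta2\big(EI-\eta H-2\zeta^2H^2\big)-\frac{\eta}{5000}\ge\tfrac\eta2(EI-0.01).\qquad∎$$
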